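# Repetition Buys Compute: The Pareto Frontier of Offline Noisy SGD on Sparse Parities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical query (SQ) bounds predict that learning a $k$-sparse parity from gradients costs about $n^k$ units of a budget shared among model size, training time, precision and luck. These bounds let an adversary cancel the sampling error, so they cannot see how often the training set is reused. We study the frontier when the gradient noise is Gaussian and $m$ examples are reused for any number of epochs. With $r$ parameters, $T$ steps, batch size $B$ and noise level $\tau$, let $\kappa=rT/\tau^2$. We prove that, with polynomial resources, no model or optimizer succeeds with probability above
$$n^{-k+o(1)}\big(1+\kappa\max\{1,\kappa/(Bm)\}^{k-1}\big).$$
This bound is attained when the noise is at least the sampling error of a batch and $m\gtrsim B^{k-1}\log n$. In that regime the SQ frontier is exact up to $\kappa\approx Bm$ and false beyond it, and smaller datasets are polynomially cheaper to learn from. For full-batch training we obtain a sample-wise double descent that no architecture can avoid. The lower bound follows from a general reduction from many reused examples to a single example, which holds at every noise level.

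## 1 Introduction

Data and computation are usually treated as substitutes. Edelman, Goel, Kakade, Malach and Zhang (2023) made this precise for offline sparse parity learning. They showed that $T$ gradient steps on $r$ parameters, at precision $\tau$, succeed with probability $O\big(rT/(\tau^2\binom nk)\big)$. Since $1/\tau^2$ examples provide precision $\tau$, they read this as a frontier among data, width, time and luck.

The training set plays almost no part in that bound. The proof uses adversarial noise to cancel the sampling error, after which a thousand passes over a small dataset look like one pass over a large one. Experiments do distinguish the two. Edelman et al. observed that learning can succeed on small datasets, fail on larger ones, and succeed again on very large ones. Liu et al. (2026) found that repeating a smaller dataset can speed up training. This raises a question: *what is the frontier when the noise is random and the data are reused?*

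We study this question for Gaussian gradient noise, allowing any model and any optimizer. The answer involves one more resource, the *exposure* $\rho$. This is the total squared signal-to-noise ratio at which a single example is observed during training. Our contributions are the following.

**Matching lower and upper bounds.** Theorems 1 and 3 locate the frontier.

> **Informal Theorem.** Train for any number of epochs on $m$ examples of an $(n,k)$-parity, with batch size $B$ and Gaussian noise of size $\tau$. Let $\kappa=rT/\tau^2$ and $\rho=\kappa/(Bm)$, with all resources polynomial in $n$. Up to a factor $n^{o(1)}$, the success probability is at most
> $$\min\Big\{1,\ \frac{1+\kappa\max\{1,\rho\}^{k-1}}{n^k}\Big\}.$$
> If $\tau^2\ge 1/B$ and $m\gtrsim B^{k-1}\log n$, some learner attains this value.

For $\rho\le1$ this is the SQ frontier, now without an adversary. For $\rho>1$, repetition multiplies the value of the budget by $\rho^{k-1}$.

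**More data can provably hurt.** In the regime above, the budget needed to learn is $n^{1\pm o(1)}(Bm)^{1-1/k}$ as long as $Bm\le n^k$. It increases with the dataset size (Corollary 4). For full-batch training with $\tau^2=1/m$, the best achievable success probability goes from $1$ to $0$ and back to $1$ as $m$ grows. For even $k$, this valley closes at $rT=n^{k/2\pm o(1)}$ (Corollary 5).

**A reduction to one example.** Theorem 2 bounds what noisy SGD learns from a reused dataset by what can be learned from noisy measurements of one example. It applies to every binary classification problem with a fixed input distribution. Its loss does not grow with $\rho$, so it remains useful when each example leaks polynomially many bits.

### 1.1 Related work

**Lower bounds for gradient methods.** SQ arguments (Kearns, 1998; Barak et al., 2022; Edelman et al., 2023) require adversarial noise. Gaussian noise has been treated for population gradients (Abbe and Boix-Adserà, 2022) and for fresh batches that are large relative to the budget (Abbe and Sandon, 2020). Abbe et al. (2021) show that gradient methods have SQ power at coarse precision and full PAC power at fine precision, up to polynomial factors. Barzilai and Shamir (2026) criticize the adversarial model and prove lower bounds for vanilla SGD on fresh examples.

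**Limited information per example.** With $B=1$ our model is an interactive protocol among players who each hold one example. Communication methods apply there (Steinhardt et al., 2016; Braverman et al., 2016), because the examples remain independent given the transcript. Summing over a batch destroys that independence.

Asi et al. (2026) prove lower bounds for private selection from Gaussian aggregates by dividing the noise among the participants. This restores independence but multiplies the exposure by $B$. For parities it loses a factor $B^{k-1}$ when $\rho\ge1$. Our reduction avoids this loss.

**Data reuse.** Reusing batches lets specific networks beat correlational lower bounds (Dandi et al., 2024), and Liu et al. (2026) attribute the speedup on small datasets to sampling biases. We bound the speedup available to any method.

Appendix A credits the techniques we borrow.

## 2 Background

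### 2.1 Sparse parities

Fix $k\ge2$ and let $N=\binom nk$. The target is $\chi_S(x)=\prod_{j\in S}x_j$ for a uniformly random $k$-subset $S\subseteq[n]$. The training set consists of $m$ independent examples $z_i=(x_i,y_i)$, with $x_i$ uniform on $\{\pm1\}^n$ and $y_i=\chi_S(x_i)$. A learner *succeeds* if it outputs a classifier with population error at most $1/4$. We write $\delta$ for the probability of success.

### 2.2 Notation for offline noisy SGD

A *schedule* is a sequence of batches $I_1,\dots,I_T\subseteq[m]$, each of size $B$. At step $t$ the learner uses its random seed and its earlier observations to choose a vector-valued function $\phi_t$ with $\|\phi_t(z)\|_2^2\le r$ for all $z$. It then observes
$$g_t=\frac1B\sum_{i\in I_t}\phi_t(z_i)+\tau W_t, \tag{1}$$
where the $W_t$ are independent standard Gaussian vectors. The output is any function of the seed and $g_1,\dots,g_T$.

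The main example takes $\phi_t$ to be the per-example gradient of a model with $r$ parameters and partial derivatives in $[-1,1]$. Norm-clipped gradients in any dimension are also covered, as are momentum, weight decay and adaptive step sizes. As in the SQ model, computation between steps is not charged.

If example $i$ appears in $E_i$ batches, its *exposure* is $\rho_i=E_i\,r/(\tau B)^2$. We set
$$\rho=\max_i\rho_i,\qquad \kappa=\frac{rT}{\tau^2}=B\sum_i\rho_i .$$
A schedule is *balanced* if all $E_i$ are equal, and then $\rho=\kappa/(Bm)$. A *cyclic* schedule splits the data into batches once and runs a whole number of epochs.

## 3 Theory

We first give the lower bound and then two algorithms that together match it. All proofs are in Appendix B.

### 3.1 Lower bound: a frontier that depends on the dataset

**Theorem 1.** *For every $\varepsilon>0$ there is $C=C(k,\varepsilon)$ such that every learner, on every schedule, satisfies*
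$$\delta\le C\,(nmT)^{\varepsilon}\cdot\frac{1+\kappa\max\{1,\rho\}^{k-1}}{N}.$$

The theorem includes full-batch training. It applies to random schedules, such as reshuffling, by conditioning on the schedule.

Theorem 1 is an instance of a general reduction. In a *one-example experiment with exposure $\rho$*, a single $z$ is drawn from a distribution $\mathcal D_0$. An observer adaptively chooses functions $\phi_t$, subject to $\sum_t\max_z\|\phi_t(z)\|^2\le\rho$, and sees each $\phi_t(z)$ plus standard Gaussian noise. We write $\pi$ for its final posterior on $z$, and $\pi(\psi)$ for the posterior mean of a function $\psi$.

**Theorem 2 (reduction to one example).** *Fix a distribution $\mathcal D_0$ on a finite set, a learner, a schedule, $\varepsilon\in(0,1]$ and $L\ge(mT+1)^2$. For each $i\in[m]$ there is a one-example experiment, with exposure at most $36\varepsilon^{-1}\rho_i\ln L$ and posterior $\pi_i$, such that the following holds. For every $[-1,1]$-valued $\psi$ with mean zero under $\mathcal D_0$, and every event $\mathcal E$ determined by the learner's seed and observations,*
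$$\Pr_{(1+\psi)\mathcal D_0}[\mathcal E]\le C\Big(\Pr_{\mathcal D_0}[\mathcal E]+BL^{\varepsilon}\ln L\sum_{i=1}^m\mathbb E\big[\pi_i(\psi)^2\big]+\frac1L\Big).$$
*The subscript is the distribution of the examples, and $C$ is an absolute constant.*

The experiments do not depend on $\psi$. To treat a binary target $F$, let $\mathcal D_0$ have uniformly random labels and take $\psi(x,y)=yF(x)$. It then suffices to bound how many targets a single posterior can correlate with.

*Proof sketch.* We move the data distribution along the path $(1+u\psi)\mathcal D_0$ for $u\in[0,1]$. The derivative of $\Pr[\mathcal E]$ is governed by the posterior mean of $\psi(z_i)$ given the observations and all other examples. These means are small at $u=0$. The difficulty is to keep them small for $u>0$, when the other examples may have steered the learner toward the target.

We attach an alarm to each example, meant to ring before its posterior mean becomes large. That mean depends on the noise, which the alarm cannot be allowed to see in full. We therefore split the noise into a revealed part and a hidden part, and the alarm simulates the hidden part from the revealed one. Reverse hypercontractivity shows that the resulting forecast is almost never much too low.

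Given the learner's queries and the revealed noise, each alarm depends only on its own example. At most one alarm rings strictly first. These two facts show that the probability of "$\mathcal E$ or an alarm" grows at a bounded rate in $u$.

**Beyond parities.** Theorem 1 also holds for any fixed Boolean function with no Fourier mass below degree $k$, placed on random coordinates. See the end of Appendix B.2.

### 3.2 Upper bounds: two ways to spend the budget

The first algorithm tests many parities at once through random signed sums. It examines about $\kappa$ candidates and gains nothing from repetition.

The second algorithm divides the batches into groups and gives each group a random window of about $B\rho$ coordinates. Over the epochs, it measures the batch sum of each coordinate in the window. Products of these sums test all of the roughly $(B\rho)^k$ parities in the window. A group needs about $B^{k-1}$ examples, so the number of candidates examined is about
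$$\frac{m}{B^{k-1}}(B\rho)^k=\kappa\rho^{k-1}.$$
Each window is a lottery ticket, like a sparsely initialized neuron in Edelman et al. (2023).

**Theorem 3.** *Fix $D$. There is $C=C(k,D)$ such that the following holds for large $n$. Suppose that $m,r,T\le n^D$, that $\tau^2\ge1/B$, and that $m\ge CB^{k-1}\log n$. On a cyclic schedule, some learner with queries in $[-1,1]^r$ achieves*
$$\delta\ge\frac12\min\Big\{1,\ \frac{1+\kappa\max\{1,\rho\}^{k-1}}{CN\log^2n}\Big\}.$$

The condition $\tau^2\ge1/B$ says that the noise is at least the sampling error of a batch. The SQ bound of Edelman et al. assumes the same.

## 4 Effects of dataset size

### 4.1 Smaller datasets are cheaper

Substituting $\rho=\kappa/(Bm)$ in Theorems 1 and 3 gives the cost of learning.

**Corollary 4.** *In the setting of Theorem 3, suppose $Bm\le n^k$ and fix $\varepsilon>0$. If $\kappa\ge n^{1+\varepsilon}(Bm)^{1-1/k}$, some learner has $\delta\ge1/2$. If $\kappa\le n^{1-\varepsilon}(Bm)^{1-1/k}$, every learner has $\delta\to0$, on every balanced schedule.*

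For example, take $B=1$ and $\tau^2=r$, so that each visit to an example contributes one unit of exposure. The optimal number of steps is $n^{1\pm o(1)}m^{1-1/k}$. It rises from $n$ to $n^k$ as the dataset grows from logarithmic size to $n^k$, with the model size, batch size and noise held fixed. Ignoring the extra examples does not help, because they still occupy steps of the schedule.

### 4.2 Sample-wise double descent

Now take full batches and $\tau^2=1/m$. This is the calibration under which the SQ bound reads as a tradeoff between data and compute. Each added example makes the gradients more accurate, but it also dilutes the exposure $\rho=rT/m$.

**Corollary 5.** *Let $k\ge3$, $B=m=n^\alpha$, $\tau^2=1/m$ and $rT=n^\beta$, for constants $\alpha>0$ and $\beta>1$. Let $\delta^\star$ be the best success probability of any learner.*

1. *If $\alpha<\beta-1$, then $\delta^\star\to1$.*
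2. *If $\frac{k(\beta-1)}{k-2}<\alpha<k-\beta$, then $\delta^\star\to0$. This interval is nonempty exactly when $\beta<k/2$.*
3. *If $\alpha>k-\beta$, then $\delta^\star\to1$.*
4. *If $k$ is even and $\beta>k/2$, then $\delta^\star\to1$ for every $\alpha$.*

For $k=4$ and $rT=n^{3/2}$, learning is possible with $n^{0.4}$ examples, impossible with $n^2$, and possible again with $n^3$. Edelman et al. report the same pattern in their experiments, including its disappearance for larger models.

## 5 Conclusion

The SQ bound for sparse parities survives random noise and data reuse as long as the exposure is at most one. Beyond that point, repetition can multiply the value of computation by $\rho^{k-1}$, and by no more. In this regime a larger dataset raises the cost of learning.

**Limitations.** The lower bound holds for all batch sizes. When $\rho>1$, we match it only for $B^{k-1}\log n\lesssim m$, and the exact frontier for larger batches remains open. The upper bounds use designed queries and uncharged computation, so they do not show that a standard MLP reaches the frontier. The experiments of Edelman et al. add no Gaussian noise, and we do not claim that Corollary 5 identifies the mechanism behind them.

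# Appendix

## A Additional related work

**Tools for the lower bound.** Cheu and Ullman (2021) compare null and planted data one example at a time, in the pan-private and shuffle models. Splitting a Gaussian into independent parts is known as data fission (Leiner et al., 2023). Lemma 6 is the usual level-$k$ argument (O'Donnell, 2014), applied to a posterior. Lemma 8 uses a self-normalized supermartingale in the style of Bercu and Touati (2008). The coloring step divides the noise as in Asi et al. (2026), but only into logarithmically many parts.

**Tools for the upper bounds.** Random windows come from information-set decoding (Prange, 1962). Testing sums of candidates is related to Valiant (2015). Splitting a parity into halves is Spielman's algorithm, described by Klivans and Servedio (2006).

## B Proofs

### B.1 Warmup: one example, and one Gaussian

**Lemma 6.** *Let $\mathcal D_0$ be uniform on $\{\pm1\}^n\times\{\pm1\}$. Every one-example experiment with exposure $\rho$ satisfies*
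$$\mathbb E\sum_{|S|=k}\pi(y\chi_S)^2\le e^4\big(\rho+(2\rho)^k\big).$$

*Proof.* Condition on the observer's own randomness. Let $p_z$ be the density of the observations given $z$. The standard Gaussian density $\gamma$ satisfies
$$\gamma(w-b)^2/\gamma(w-b')=e^{\|b-b'\|^2}\gamma(w-2b+b').$$
Multiplying over the steps and integrating gives $\int p_z^2/p_{z'}\le e^{4\rho}$ for all $z,z'$. Let $\ell=\pi/\mathcal D_0=p_z/\mathbb E_{z'}p_{z'}$, and take norms under $\mathcal D_0$. Convexity of $x\mapsto1/x$ gives $\mathbb E\|\ell\|_2^2\le e^{4\rho}$.

If $\rho\le1$, Parseval's identity bounds the expected sum by $e^{4\rho}-1\le e^4\rho$.

If $\rho>1$, let $q=2\rho$. Every degree-$k$ polynomial $P(x)$ with $\|P\|_2=1$ has $\|P\|_q\le q^{k/2}$ (O'Donnell, 2014, Theorem 9.21). Since $\|\ell\|_1=1$, Hölder's inequality gives
$$\pi(yP)\le\|\ell\|_{q/(q-1)}\|P\|_q\le\|\ell\|_2^{2/q}q^{k/2}.$$
By duality the sum is at most $q^k\|\ell\|_2^{4/q}$. By Jensen's inequality its mean is at most $q^ke^{8\rho/q}=e^4(2\rho)^k$. ∎

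We use reverse hypercontractivity in the following form (Borell, 1982; see Mossel et al., 2006, for the two-function version). Let $G,\tilde G$ be $c$-correlated standard Gaussian vectors and let $p=1-|c|>0$. For nonnegative functions $g$ and $h$,
$$\mathbb E[g(G)h(\tilde G)]\ge(\mathbb Eg^p)^{1/p}(\mathbb Eh^p)^{1/p}.$$

**Lemma 7.** *Let $G,G'$ be independent standard Gaussian vectors, let $0<|c|<1$, and let $h$ take values in $[0,1]$. Put $\mu=\mathbb Eh(G)$ and $H=\mathbb E_{G'}h(cG+\sqrt{1-c^2}\,G')$. For $K\ge1$,*
$$\mu\cdot\Pr[H<\mu/K]\le K^{-(1-|c|)/|c|}.$$

*Proof.* Let $A=\{H<\mu/K\}$ and take $g=\mathbf 1_A$. Since $h^p\ge h$,
$$(\mu\Pr[A])^{1/p}\le\mathbb E[\mathbf 1_AH]\le\mu\Pr[A]/K.$$
Rearranging proves the claim. ∎

### B.2 The lower bound

Write $\Pr_u$ and $\mathbb E_u$ when the examples are drawn from $(1+u\psi)\mathcal D_0$. Unless stated otherwise, $u\in[0,1)$.

#### B.2.1 Setup

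**Coloring the examples.** After rescaling (1), we may assume that
$$g_t=\sum_{i\in I_t}\phi_t(z_i)+W_t,\qquad \sum_{t:\,i\in I_t}\max_z\|\phi_t(z)\|^2\le\rho_i .$$

Let $J=\lceil\log_2(BT)\rceil+2$, and give each example one of $B$ colors at random. A given batch contains at least $J$ examples of a given color with probability at most $1/J!<1/(BT)$. Fix a coloring for which this never happens.

Split each batch into $J$ parts, possibly empty, with no repeated color in a part. Replace the step by $J$ steps that query $\sqrt J\phi_t$ on the parts. The sum of the $J$ answers, divided by $\sqrt J$, has the law of $g_t$, so the original learner can be simulated.

Until the end of the proof of Theorem 2, the symbols $T,I_t,\phi_t,g_t$ refer to this new process. We have $B,m,T\le L$, no batch repeats a color, and example $i$ has exposure at most $J\rho_i\le3\rho_i\ln L$.

**Splitting the noise.** Let $a=\varepsilon/(10+2\varepsilon)$. Write
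$$W_t=\sqrt{1-a}\,U_t+\sqrt a\,V_t$$
with independent standard Gaussians $U_t,V_t$. We call $U=(U_t)_t$ the revealed noise. For $i\in I_t$, define the residual
$$R_{i,t}=\phi_t(z_i)+\sqrt a\,V_t=g_t-\sqrt{1-a}\,U_t-\sum_{j\in I_t\setminus\{i\}}\phi_t(z_j). \tag{2}$$
Set
$$\pi_{i,t}(z)\propto\mathcal D_0(z)\exp\Big(-\frac1{2a}\sum_{s\le t:\,i\in I_s}\|R_{i,s}-\phi_s(z)\|^2\Big),$$
and let $f_{i,t}=\pi_{i,t}(\psi)$ and $d_{i,t}=f_{i,t}-f_{i,t-1}$. Note that $f_{i,0}=0$.

For $i\in I_t$, the *null prediction* of $R_{i,t}$ is the law of $\phi_t(z)+\sqrt a\,\xi$, where $z\sim\pi_{i,t-1}$ and $\xi$ is standard Gaussian. Under this law $d_{i,t}$ has mean zero. Call its variance $v_{i,t}$, and put $v_{i,t}=0$ when $i\notin I_t$. Finally, let
$$h_{i,t}=\min\Big\{1,\ 4\max_{s\le t}f_{i,s}^2+\sum_{s\le t}(d_{i,s}^2+v_{i,s})\Big\}.$$
This is a deterministic function of the queries $\phi_1,\dots,\phi_t$ and the residuals of example $i$. It is nondecreasing in $t$, and $h_{i,0}=0$.

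Let $e_1,\dots,e_m$ be exponential variables of mean one, independent of each other and of everything else. Let $\mathcal G^i_t$ be generated by the seed, $U$, all the $e_j$, the examples other than $z_i$, and $g_1,\dots,g_t$. By (2) and Bayes' rule,
$$\text{under }\Pr_u,\text{ the law of }z_i\text{ given }\mathcal G_t^i\text{ is }\ \frac{(1+u\psi)\,\pi_{i,t}}{1+uf_{i,t}}. \tag{3}$$

**The one-example experiments.** Under $\Pr_0$, an observer can generate everything itself except $z_i$ and those $V_t$ with $i\in I_t$. Given the measurements $R_{i,t}/\sqrt a$, it can then run the learner. This is a one-example experiment with posterior $\pi_i=\pi_{i,T}$ and exposure at most $J\rho_i/a\le36\varepsilon^{-1}\rho_i\ln L$. It does not involve $\psi$.

Under $\Pr_0$ the sequence $f_{i,t}$ is a martingale. Doob's inequality and orthogonality of the increments give
$$\mathbb E_0h_{i,T}\le18\,\mathbb E[\pi_i(\psi)^2]. \tag{4}$$

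#### B.2.2 Cancellation within a color

Set $\lambda=3B\ln L$.

**Lemma 8.** *With $\Pr_u$-probability at least $1-L^{-2}$, simultaneously for all $t$,*
$$\sum_if_{i,t}\le1+38\lambda\sum_ih_{i,t}.$$

*Proof.* Freeze example $i$ once $h_{i,t}$ reaches one, by defining
$$\bar f_{i,t}=\sum_{s\le t}\mathbf 1\{h_{i,s-1}<1\}\,d_{i,s},\qquad Q_{i,t}=\sum_{s\le t}\mathbf 1\{h_{i,s-1}<1\}(d_{i,s}^2+v_{i,s}).$$
If $h_{i,t}<1$, then $\bar f_{i,t}=f_{i,t}$ and $Q_{i,t}\le h_{i,t}$. Otherwise $|\bar f_{i,t}|\le1$ and $Q_{i,t}\le1+4+1$. In both cases,
$$f_{i,t}\le\bar f_{i,t}+2h_{i,t},\qquad Q_{i,t}\le6h_{i,t}. \tag{5}$$

Fix a color class $\mathcal C$. Consider the filtration generated by the seed, $U$, the examples outside $\mathcal C$, and $g_1,\dots,g_t$. No batch repeats a color, so by (2) the residuals of every $i\in\mathcal C$ are adapted to it. Hence (3) also gives the law of $z_i$ in this filtration.

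At step $t$, at most one $i\in\mathcal C$ is updated. By (3), the conditional law of its residual has density $(1+uf_{i,t})/(1+uf_{i,t-1})$ with respect to the null prediction. If $i$ is not frozen, then $|f_{i,t-1}|<1/2$. Writing $d=d_{i,t}$ and $v=v_{i,t}$, we get, conditionally on the past,
$$\mathbb E_u\,d=\frac{uv}{1+uf_{i,t-1}}\le2v,\qquad \mathbb E_u\,d^2\le4v.$$

For all real $x$ we have $e^{x-x^2}\le1+x+x^2$. Indeed, the left side is at most $1+x$ for $x\ge-1/2$, and it is below $3/4$ otherwise. Since $\lambda\ge1$, it follows that
$$\mathbb E_ue^{\lambda d-\lambda^2d^2}\le1+2\lambda v+4\lambda^2v\le e^{6\lambda^2v}.$$
Therefore $\exp\sum_{i\in\mathcal C}(\lambda\bar f_{i,t}-6\lambda^2Q_{i,t})$ is a nonnegative supermartingale started at one. With probability at least $1-L^{-3}$ it never exceeds $L^3$. In that case (5) gives
$$\sum_{i\in\mathcal C}f_{i,t}\le\frac1B+38\lambda\sum_{i\in\mathcal C}h_{i,t}\quad\text{for all }t.$$
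Take a union bound over the $B\le L$ colors and add these inequalities. ∎

#### B.2.3 The alarms

Let $G'$ be a fresh standard Gaussian vector. Define a surrogate for the hidden noise by
$$\tilde V=\sqrt{\tfrac a{1-a}}\;U+\sqrt{\tfrac{1-2a}{1-a}}\;G'.$$
Evaluate the function $h_{i,t}$ with the actual queries, but with the residuals $\phi_s(z_i)+\sqrt a\,\tilde V_s$. Let $H_{i,t}$ be the mean of the result over $G'$. This forecast is nondecreasing in $t$ and depends only on $z_i$, $U$ and $\phi_1,\dots,\phi_t$.

Define
$$\sigma_i=\max\{0\le t\le T:\ L^\varepsilon\lambda H_{i,t}<e_i\},\qquad \sigma=\min_i\sigma_i,\qquad p_u=\Pr_u[\sigma<T].$$
The alarm of example $i$ rings if $\sigma_i<T$. The alarms do not affect the learner, and their definition does not involve $u$.

**Lemma 9.** *We have*
$$p_0\le18L^\varepsilon\lambda\sum_i\mathbb E[\pi_i(\psi)^2]\qquad\text{and}\qquad\lambda\sum_i\mathbb E_uh_{i,\sigma}\le p_u+\frac7L.$$

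*Proof.* Condition on the seed, all examples and the total noise $W$. This fixes every query. The vector $G=\sqrt{1-a}\,V-\sqrt a\,U$ is still standard Gaussian. With $c=-a/(1-a)$, substitution gives
$$V=\sqrt a\,W+\sqrt{1-a}\,G,\qquad \tilde V=\sqrt a\,W+\sqrt{1-a}\,\big(cG+\sqrt{1-c^2}\,G'\big).$$
So $h_{i,t}$ is a function of $G$, and $H_{i,t}$ is its smoothed version from Lemma 7. Both have the same conditional mean, which we call $\mu_{i,t}$. The first claim now follows from (4) and the union bound $p_0\le L^\varepsilon\lambda\sum_i\mathbb E_0H_{i,T}$.

Call the forecasts *bad* if some pair $(i,t)$ has $\mu_{i,t}\ge L^{-4}$ and $H_{i,t}<L^{-\varepsilon}\mu_{i,t}$. Our choice of $a$ gives $(1-|c|)/|c|=10/\varepsilon$. By Lemma 7, each pair fails with probability at most $L^{-6}$. Hence $\Pr_u[\text{bad}]\le L^{-4}$.

Let $\Lambda_{i,t}=\lambda(\mu_{i,t}-L^{-4})_+$ and $\Lambda_t=\sum_i\Lambda_{i,t}$. Let $\sigma^*$ be the largest $t\le T$ such that $\Lambda_{i,t}<e_i$ for all $i$. Unless the forecasts are bad, $\Lambda_{i,t}\le L^\varepsilon\lambda H_{i,t}$ for all $i,t$, and so $\sigma\le\sigma^*$.

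Under our conditioning, $\sigma^*$ is independent of $G$, and $\Pr[\sigma^*\ge t]=e^{-\Lambda_t}$. Thus $h_{i,\sigma^*}$ has the same mean as $\mu_{i,\sigma^*}$, and
$$\mathbb E\Lambda_{\sigma^*}=\sum_{t=1}^T(\Lambda_t-\Lambda_{t-1})e^{-\Lambda_t}\le1-e^{-\Lambda_T}=\Pr[\sigma^*<T].$$
Remove the conditioning. Since $h_{i,t}$ is nondecreasing and $\lambda m\le3L^3$,
$$\lambda\sum_i\mathbb E_uh_{i,\sigma}\le\mathbb E_u\Lambda_{\sigma^*}+\lambda m\big(L^{-4}+\Pr_u[\text{bad}]\big)\le\Pr_u[\sigma^*<T]+\frac6L .$$
Finally, $\Pr_u[\sigma^*<T]\le p_u+\Pr_u[\text{bad}]\le p_u+1/L$. ∎

#### B.2.4 End-to-end result

*Proof of Theorem 2.* Let $\Gamma_t=1$ for $t<T$, and let $\Gamma_T=\mathbf 1_{\mathcal E}$. Define
$$F(u)=\mathbb E_u\Gamma_\sigma=\Pr_u[\sigma<T\text{ or }\mathcal E].$$
Only the law of the examples depends on $u$. So $F$ is a polynomial, and
$$F'(u)=\sum_i\mathbb E_u[s_i\Gamma_\sigma],\qquad s_i=\frac{\psi(z_i)}{1+u\psi(z_i)}\le1.$$

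Let $\sigma_{-i}=\min_{j\ne i}\sigma_j$, with the empty minimum equal to $T$, and let $\Pi_i=\{\sigma<\sigma_{-i}\}$. The events $\Pi_i$ are disjoint and each implies $\sigma<T$. Hence $\sum_i\Pr_u[\Pi_i]\le p_u$. Moreover $0\le\Gamma_\sigma-\Gamma_{\sigma_{-i}}\le\mathbf 1_{\Pi_i}$, so
$$\mathbb E_u[s_i\Gamma_\sigma]\le\mathbb E_u[s_i\Gamma_{\sigma_{-i}}]+\Pr_u[\Pi_i].$$

The query $\phi_{t+1}$ is determined by the seed and $g_1,\dots,g_t$. So $H_{j,t+1}$ is $\mathcal G^i_t$-measurable for $j\ne i$, and $\sigma_{-i}$ is a stopping time for $\mathcal G^i$. By (3),
$$\mathbb E_u[s_i\mid\mathcal G_t^i]=\frac{f_{i,t}}{1+uf_{i,t}}\le f_{i,t}.$$
Since $\Gamma_t$ is nonnegative and adapted,
$$\mathbb E_u[s_i\Gamma_{\sigma_{-i}}]\le\mathbb E_u[f_{i,\sigma_{-i}}\Gamma_{\sigma_{-i}}]\le\mathbb E_u[f_{i,\sigma}\Gamma_\sigma]+2\Pr_u[\Pi_i].$$

Sum over $i$ and apply Lemma 8, using $\sum_if_{i,\sigma}\le L$ on its failure event. Then apply Lemma 9 and $p_u\le F(u)$:
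$$F'(u)\le F(u)+38\lambda\sum_i\mathbb E_uh_{i,\sigma}+\frac1L+3p_u\le42\Big(F(u)+\frac7L\Big).$$
Grönwall's inequality and continuity at $u=1$ give
$$\Pr_1[\mathcal E]\le F(1)\le e^{42}\Big(\Pr_0[\mathcal E]+p_0+\frac7L\Big).$$
The bound on $p_0$ in Lemma 9 completes the proof. ∎

*Proof of Theorem 1.* We may assume $\varepsilon\le1$. Let $\mathcal D_0$ be uniform. Apply Theorem 2 with $L=(mT+1)^2N$, with $\varepsilon/(2k)$ in place of $\varepsilon$, and with $\psi=y\chi_S$. Take $\mathcal E$ to be the event that the output has correlation at least $1/2$ with $\chi_S$.

Now average over $S$. By Parseval's identity, a classifier has this correlation with at most four parities, so the first term contributes at most $4/N$. The experiments do not depend on $S$, so Lemma 6 bounds the second term. We obtain
$$\delta\le\frac{C(k,\varepsilon)}N\Big(1+L^{\varepsilon/(2k)}(\ln L)^{k+1}B\sum_i(\rho_i+\rho_i^k)\Big).$$
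To finish, use $L\le4(nmT)^k$ and $B\sum_i(\rho_i+\rho_i^k)\le\kappa(1+\rho^{k-1})$. ∎

For the extension stated in Section 3.1, expand the target into monomials. By Cauchy–Schwarz, $\pi(\psi)^2$ is at most the sum of $\pi(y\chi_A)^2$ over these finitely many monomials. Applying Lemma 6 at each degree $j\ge k$ bounds the average by $O\big(\sum_j(\rho+\rho^j)n^{-j}\big)$. Since also $\pi(\psi)^2\le1$, the average is $O((\rho+\rho^k)n^{-k})$. The same expansion and Markov's inequality bound the null success probability by $O(n^{-k})$. The rest of the proof is unchanged.

### B.3 The upper bounds

Each step answers $r$ scalar queries with independent noise. Constants may depend on $k$ and $D$. "With high probability" means with probability $1-o(1)$. Write $c_A$ for the mean of $y\chi_A$ over the training set. Then $c_S=1$. If $m\ge C\log n$, Hoeffding's inequality shows that with high probability $|c_A|\le1/4$ for all other $k$-sets $A$.

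**Lemma 10 (random sums).** *Suppose that the schedule is balanced, $\tau^2\ge1/B$, $m,r,T\le n^D$, and $\min\{m,rT\}\ge C\log n$. For every integer $1\le M\le\min\{N,\kappa/(C\log^2n)\}$, some learner has $\delta\ge(1-o(1))M/N$.*

*Proof.* Choose a random family $\mathcal A$ of $M$ candidate sets, and condition on $S\in\mathcal A$. Let $R^2=C_1\log n$ for a large constant $C_1$. For each scalar query, draw fresh random signs $(\zeta_A)_{A\in\mathcal A}$ and use
$$\frac{y}{R\sqrt M}\sum_{A\in\mathcal A}\zeta_A\chi_A(x),$$
clipped to $[-1,1]$. With high probability no query is clipped on any training input, so we may analyze the unclipped queries. Also with high probability, every batch mean of $y\chi_A$ with $A\ne S$ has absolute value at most $R/\sqrt B$.

Let $\hat c_A$ be the average of $R\sqrt M\,\zeta_A\cdot(\text{answer})$ over all $rT$ scalar queries. Given the data, $\hat c_A$ has mean $c_A$, because the schedule is balanced. Its terms are independent. After centering, each is subgaussian with variance proxy at most $1+MR^2/B+MR^2\tau^2$.

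The proxy of $\hat c_A-c_A$ is therefore at most $1/(rT)+2MR^2/\kappa$. For large $C$, all these errors are below $1/4$ with high probability, and the maximizer of $\hat c_A$ is $S$. ∎

**Lemma 11 (random windows).** *In the setting of Theorem 3, suppose $B\rho\ge4k$. Then some learner has $\delta\ge\frac12\min\{1,\kappa\rho^{k-1}/(CN\log n)\}$.*

*Proof.* Let $q=\min\{n,\lfloor B\rho/4\rfloor\}$ and $\ell=\lceil C_1B^{k-2}\log n\rceil$. Form $M=\lfloor m/(B\ell)\rfloor\ge1$ disjoint groups of $\ell$ batches. Give each group an independent random window of $q$ coordinates.

Over the whole run, each batch receives $\rho\tau^2B^2$ scalar queries. Use them to ask $x_j$ and $yx_j$ for each $j$ in its window, each repeated $\lceil\tau^2B\rceil\le2\tau^2B$ times. Averaging yields the batch sums $B^{-1/2}\sum_ix_{ij}$ and $B^{-1/2}\sum_iy_ix_{ij}$, with independent Gaussian errors of variance at most one.

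For $A=\{j_1<\dots<j_k\}$ in the window, multiply the measured sum for $yx_{j_1}$ by those for $x_{j_2},\dots,x_{j_k}$. The mean of this product is
$$B^{-k/2}\sum_{i_1,\dots,i_k}\mathbb E\Big[\chi_S(x_{i_1})\prod_{l=1}^kx_{i_lj_l}\Big]=B^{1-k/2}\,\mathbf 1\{A=S\},$$
since a term is nonzero only if $A=S$ and $i_1=\dots=i_k$. Each factor is $O(1)$-subgaussian, so the product has variance $O_k(1)$.

The batches in a group are independent. A median of means over them decides whether $A=S$, with error probability $\exp(-\Omega(\ell B^{2-k}))$. For large $C_1$, and for any choice of windows, all tests are correct with high probability.

Some window contains $S$ with probability at least $(1-1/e)\min\{1,M\binom qk/N\}$. If $q=n$, the minimum is one. Otherwise
$$M\binom qk=\Omega\Big(\frac{m(B\rho)^k}{B^{k-1}\log n}\Big)=\Omega\Big(\frac{\kappa\rho^{k-1}}{\log n}\Big).\qquad∎$$

*Proof of Theorem 3.* If $\rho\ge4k$, use Lemma 11. Otherwise $\max\{1,\rho\}^{k-1}$ is bounded by a constant. In that case use Lemma 10 with the largest allowed $M$; its hypotheses hold because $T\ge m/B\ge C\log n$. If no $M$ is allowed, then $\kappa=O(\log^2n)$ and a random guess suffices. ∎

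### B.4 Double descent

*Proof of Corollary 5.* Here $\kappa=rTm$ and $\rho=rT/m$. Theorem 1 gives
$$\delta^\star\le n^{-k+o(1)}\big(n^{\alpha+\beta}+n^{k\beta-(k-2)\alpha}\big),$$
which proves part 2. Part 3 is Lemma 10 with $M=N$. For the other two parts, note that the training inputs are distinct with high probability.

*Part 1.* Form a set $X$ by including each point of $\{\pm1\}^n$ independently with probability $1/m$. Query $\mathbf 1_X$, $y\mathbf 1_X$ and every $x_j\mathbf 1_X$, each $O(m\log n)$ times. Multiplied by $m$, an answer is an integer sum plus noise of variance $m$. Averaging and rounding therefore recover all the sums with high probability.

With probability at least $1/e$, the set $X$ contains exactly one training input. The first query detects this, and the others reveal that example. After $O(\log n)$ independent trials, we have read at least $2k\log_2n$ distinct examples with high probability. Given distinct inputs, their indices are independent of the data. A union bound then shows that, with high probability, $\chi_S$ is the only $k$-parity consistent with them. The total number of scalar queries is $O(nm\log^2n)\le rT$.

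*Part 4.* Draw a random function $s:\{\pm1\}^n\to\{\pm1\}$. For every set $A$ of size $k/2$, query $s\chi_A$ and $sy\chi_A$, and multiply the answers by $\sqrt m$. Given the data, the results are $O(1)$-subgaussian. For disjoint $A,A'$, the product of the results for $s\chi_A$ and $sy\chi_{A'}$ has mean $c_{A\cup A'}$.

By Bernstein's inequality, $O(\log n)$ independent repetitions estimate all these correlations to within $1/4$ with high probability. This identifies $S$ using $O(n^{k/2}\log n)\le rT$ scalar queries. ∎
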